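# Apple Tasting Below the Square Root: Tight Rates, and a Polynomial Price for Efficiency under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

In apple tasting, a learner accepts or rejects each of $T$ instances and sees a label only when it accepts. In the examples of Helmbold, Littlestone and Long, the middle phase of the mistake bound grows essentially as $\sqrt T$, and efficient algorithms lose only logarithmic factors. We study conjunctions of $k$ parities of $n$ variables, a class that Gaussian elimination learns optimally from full feedback. For fixed $k\ge2$, large $n$ and $T\ge n$, we prove the following.

- The optimal expected number of mistakes is $\Theta(\min\{n^{k/(2k-1)}T^{(k-1)/(2k-1)},\,n^k\})$, so there is no square-root phase. The same rate holds for three other natural classes.
- Polynomial-time algorithms achieve $O(\min\{\sqrt{nT},n^k\})$. If learning parity with noise (LPN) at noise rate $n^{-\delta}$ is hard for polynomial-size circuits, they need $\Omega(\min\{\sqrt{nT},n^{\delta k}\})$.
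- Under a subexponential form of LPN, we determine the best bound achievable in time $2^{O(n^\gamma)}$, for $0<\gamma<1$, to within a factor $n^\varepsilon$ for every $\varepsilon>0$.

All the lower bounds hold even when the instances are drawn independently at random.

## 1 Introduction

Suppose that an apple is good exactly when it passes two hidden tests, each of which is the parity of some of its $n$ visible features. A learner who is told the quality of every apple has an easy job. It accepts the affine span of the good apples seen so far, and makes at most $n$ mistakes, which is optimal. We ask how well it can do if it finds out only about the apples it accepts.

This is the *apple tasting* model of Helmbold, Littlestone and Long [HLL00a]. They converted any algorithm for the standard mistake-bound model [Lit88] with at most $M_+$ false positives and $M_-$ false negatives into an apple tasting algorithm with at most $M_++2\sqrt{TM_-}$ expected mistakes in $T$ trials. In our example this gives $2\sqrt{nT}$.

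Their applications suggest two patterns. First, mistake bounds typically pass through three phases: linear growth, growth as $\sqrt T$, and no growth. Second, their efficient algorithms come within logarithmic factors of their inefficient ones. They asked for more efficient algorithms that trade false negatives against false positives.

We show that the first pattern fails for natural classes, and that the second fails under a standard cryptographic assumption. Fix $k\ge2$ and let
$$\Phi=\Phi_k(n,T)=n^{k/(2k-1)}\,T^{(k-1)/(2k-1)}.$$
For large $n$ and $n\le T\le n^{2k}$, the optimal bound for conjunctions of $k$ parities is $\Theta(\Phi)$, and after that it is $\Theta(n^k)$ (Theorem 4). The same is true of monotone CNF formulas with $k$ clauses, of "at least $k$" threshold functions, and of linear equations modulo $k+1$ when this number is prime. The upper bound applies to every class whose negative examples are equations of degree $k$ in $O(n)$ hidden parameters (Corollary 3).

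For conjunctions of parities, the square-root phase reappears when the learner must be efficient. Assume that learning parity with noise (LPN) is hard at noise rate $n^{-\delta}$. Then no polynomial-time algorithm improves on $\sqrt{nT}$ by more than a constant factor until this quantity reaches $n^{\delta k}$ (Theorem 8). When $\delta k>1$, efficient algorithms therefore lose a factor $\Omega(n^{(\delta k-1)/(2k-1)})$ at a suitable polynomial horizon.

If the assumption holds for every $\delta<1$, this exponent can be brought arbitrarily close to $1/2$. That is the limit: before its constant phase, a class with an efficient $n$-mistake standard algorithm cannot have a gap above $9\sqrt n$. Table 1 summarizes the bounds.

| Running time | Upper bound | Lower bound | Assumption for the lower bound |
|---|---|---|---|
| unrestricted | $\Phi$ | $\Phi$ | none |
| polynomial | $\min\{\sqrt{nT},n^k\}$ | $\min\{\sqrt{nT},n^{\delta k}\}$ | LPN($\delta$) |
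| $2^{O(n^\gamma)}$ | $\Psi\log^{k-1}n$ | $n^{-\varepsilon}\Psi$ | strong LPN |

**Table 1:** Conjunctions of $k$ parities, for fixed $k\ge2$, large $n$ and $n\le T\le n^{2k}$, with constant factors omitted. Here $0<\gamma<1$ and $\Psi=\min\{\sqrt{nT},\ \Phi+n^{k-(k-1)\gamma}\}$. The assumptions are defined in Section 5.

As an example, take $k=2$. Split the variables into $h$ groups, and use only instances with exactly two ones, both in the same group. In each group the target can make any one of about $(n/h)^2/2$ instances positive. The learner thus faces $h$ copies of the class of singletons, which cost it about $\min\{\sqrt{hT},n^2/h\}$ mistakes. The best choice of $h$ gives $n^{2/3}T^{1/3}$.

Our upper bound says that the exponentially many other instances give the adversary no more than a constant factor. Against an efficient learner, however, they are useful. With them the adversary can imitate $\Omega(n)$ copies of singletons of polynomial size, although the class contains no such structure.

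The closest later work is that of Raman, Subedi, Raman and Tewari [RSRT24]. They describe the trade-off between the two kinds of mistakes by a family of tree dimensions, and show that a fixed class has rate $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$ as $T\to\infty$. Every finite class falls in the first case, so this does not determine the joint dependence on $n$ and $T$. Our Theorem 2 can be read as an algebraic bound on their dimensions. Deterministic and self-directed apple tasting are studied in [CM24] and [DPR26].

For our four classes, the best earlier upper bounds we know are $O(\sqrt{nT/\ln(1+T/n)})$, from [HLL00a, Theorem 14], and $O(n^k)$, from linearization. Conditional gaps between efficient and inefficient on-line learners are known with full feedback [Blu94, BKST25]. Our class has no such gap, so its hardness comes entirely from the missing feedback.

Section 2 gives definitions. Section 3 proves the general upper bound, and Section 4 matches it for the four classes. Section 5 treats running time, and Section 6 concludes.

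## 2 Preliminaries

We use the notation of [HLL00a]. Let $\mathcal F$ be a class of functions from a finite set $X$ to $\{0,1\}$, and let $f\in\mathcal F$ be the hidden target. On each trial the learner sees an instance $x$ and predicts 1 (accepts) or 0 (rejects). A *standard* algorithm is deterministic and always learns $f(x)$. An *apple tasting* algorithm may be randomized, knows the number $T$ of trials, and learns $f(x)$ only if it accepts.

Let $\mathrm{AL}(A,\mathcal F,T)$ be the largest expected number of mistakes of $A$ over all targets and all fixed sequences of $T$ instances. Let $\mathrm{RAL}(A,\mathcal F,T)$ be the corresponding supremum over all targets and all distributions on $X$, with the instances drawn independently. The infima over $A$ are $\mathrm{ALC}(\mathcal F,T)$ and $\mathrm{RALC}(\mathcal F,T)$. Clearly $\mathrm{RAL}\le\mathrm{AL}$.

Let $L^0_+(\mathcal F)$ be the best mistake bound of a standard algorithm that makes no false negatives. We need three results about these quantities.

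**Lemma 1 ([HLL00a], Corollaries 2 and 3 and Theorem 10)**

1. *A standard algorithm with at most $M_+$ false positives and $M_-$ false negatives yields an algorithm $A$ with $\mathrm{AL}(A,\mathcal F,T)\le M_++2\sqrt{TM_-}$.*
2. *A standard algorithm with at most $M$ mistakes yields an algorithm $A$ with $\mathrm{AL}(A,\mathcal F,T)\le\sqrt{5TM}$.*
3. $\frac12\min\{\sqrt T/2,\,L^0_+(\mathcal F)\}\le\mathrm{ALC}(\mathcal F,T)\le L^0_+(\mathcal F)$.

These conversions add only one biased coin flip per trial. If only fair bits are available, rounding the bias changes the bounds by a constant factor.

An apple tasting algorithm is *polynomial-time* if its total time is polynomial in $n$ and $T$. Our lower bounds also allow advice depending on $n$ and $T$, with its length counted in the time.

Throughout, $k\ge2$ is fixed, and hidden constants may depend on $k$ and on other fixed exponents. We write $[N]=\{1,\dots,N\}$ and $n_0=2^{17}k$. For $n\le T\le n^{2k}$, the number $u=(n^{2k}/T)^{1/(2k-1)}$ satisfies
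$$1\le u\le n,\qquad \frac{n^k}{u^{k-1}}=\sqrt{uT}=\Phi. \tag{1}$$

## 3 General bounds from polynomial representations

A *degree-$k$ representation of $\mathcal F$ with $p$ parameters* consists of a field $K$, a polynomial $g_x\in K[z_1,\dots,z_p]$ of degree at most $k$ for each $x\in X$, and a point $\theta_f\in K^p$ for each $f\in\mathcal F$, such that
$$f(x)=0\iff g_x(\theta_f)=0.$$

**Theorem 2** *Suppose $\mathcal F$ has a degree-$k$ representation with $p\le kn$ parameters. For each $j\in[n]$ there is a standard algorithm for $\mathcal F$ that makes at most $j-1$ false negatives and at most $(2e)^kn^k/j^{k-1}$ false positives. If $K=\mathbb F_2$ and $g_x$ is given, it takes time $(p+1)^{O(kj)}$ per trial.*

**Corollary 3** *For such a class and every $T\ge n$,*
$$\mathrm{ALC}(\mathcal F,T)\le\big((2e)^k+2\big)\min\{\Phi,n^k\}.$$

The general trade-off of [HLL00b], on which [HLL00a] relies, measures progress by counting consistent functions. We replace this count by the dimension of a space of polynomials, and lower the allowed degree after each false negative.

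Several ingredients have earlier sources. Binomial coefficients serve as thresholds, much as in [CFHW96]. Multiplying together the polynomials that do not vanish is the idea behind the zero-pattern bound of Rónyai, Babai and Ganapathy [RBG01]. The case $j=1$ is linearization, as used by Arora and Ge [AG11]. Taking all low-degree multiples of the known equations is the method of [CKPS00].

Let $P_i$ be the vector space of polynomials of degree at most $ki$ in $K[z_1,\dots,z_p]$.

**Algorithm *SPAN*($j$).** The state is a triple $(a,i,I)$, where $a$ and $i$ are nonnegative integers and $I$ is a subspace of $P_i$. The initial state is $(a_0,j,\{0\})$, where $a_0$ is the least nonnegative integer with $\binom{a_0+j}{j}>\dim P_j$. On an instance $x$:

- Compute
$$I_0=I+g_xP_{i-1}\subseteq P_i,\qquad I_1=\{\psi\in P_{i-1}:g_x\psi\in I\}.$$
- Predict 1 if $\dim(P_i/I_0)<\binom{a-1+i}{i}$, and predict 0 otherwise.
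- After a false positive, move to $(a-1,i,I_0)$. After a false negative, move to $(a,i-1,I_1)$. Otherwise keep the state.

**Proof of Theorem 2:** Let $\theta=\theta_f$ represent the target. We show by induction that every state satisfies
$$\text{every polynomial in $I$ vanishes at }\theta,\qquad\text{and}\qquad\dim(P_i/I)<\binom{a+i}{i}. \tag{2}$$
This holds initially. Whenever it holds, the constant 1 is not in $I$, so $\binom{a+i}{i}\ge2$. Hence $a\ge1$ and $i\ge1$, and the next step is well defined.

The linear map $\psi\mapsto g_x\psi+I$ from $P_{i-1}$ to $P_i/I$ has kernel $I_1$ and image $I_0/I$. This gives the identity, familiar from the theory of Hilbert functions,
$$\dim(P_i/I)=\dim(P_i/I_0)+\dim(P_{i-1}/I_1). \tag{3}$$

After a false positive we have $g_x(\theta)=0$, so all of $I_0$ vanishes at $\theta$. The required dimension bound is the condition under which the algorithm predicted 1.

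After a false negative we have $g_x(\theta)\ne0$. Each $\psi\in I_1$ satisfies $g_x(\theta)\psi(\theta)=0$, so it vanishes at $\theta$. Since the algorithm predicted 0, (2) and (3) give
$$\dim(P_{i-1}/I_1)<\binom{a+i}{i}-\binom{a-1+i}{i}=\binom{a+i-1}{i-1}.$$
This completes the induction.

As $a$ and $i$ stay positive, there are at most $a_0-1$ false positives and at most $j-1$ false negatives. By the minimality of $a_0$,
$$\left(\frac{a_0-1+j}{j}\right)^j\le\binom{a_0-1+j}{j}\le\dim P_j=\binom{p+kj}{kj}\le\left(\frac{e(p+kj)}{kj}\right)^{kj}\le\left(\frac{2en}{j}\right)^{kj}.$$
Thus $a_0-1\le j(2en/j)^k$. Finally, each trial consists of linear algebra in dimension at most $\dim P_j\le(p+1)^{kj}$. □

**Proof of Corollary 3:** If $T\le n^{2k}$, apply Lemma 1(1) to SPAN($\lceil u\rceil$) and use (1). If $T>n^{2k}$, apply it to SPAN(1). □

## 4 Applications

We consider the following classes of functions on $\{0,1\}^n$.

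- $\mathrm{PCON}_{k,n}$ consists of the conjunctions of $k$ parities, $f(x)=\prod_{r=1}^k\langle s_r,x\rangle$, where $s_1,\dots,s_k\in\mathbb F_2^n$.
- $\mathrm{CNF}_{k,n}$ consists of the conjunctions of $k$ monotone disjunctions of any length.
- $\mathrm{THR}_{k,n}$ consists of the functions equal to 1 when $\sum_{i\in S}x_i\ge k$, where $S\subseteq[n]$.
- $\mathrm{MOD}_{k,n}$, defined when $k+1$ is prime, consists of the functions equal to 1 when $\sum_is_ix_i\equiv s_0\pmod{k+1}$, where $s_0,\dots,s_n$ are integers.

**Theorem 4** *Let $\mathcal F$ be any of these classes, with $k\ge2$ fixed. For all $n\ge n_0$ and $T\ge n$, both $\mathrm{ALC}(\mathcal F,T)$ and $\mathrm{RALC}(\mathcal F,T)$ are $\Theta(\min\{\Phi,n^k\})$.*

The lower bound uses the class $h$-$\mathrm{STONS}_N$ of [HLL00a]. Its domain is $[h]\times[N]$, whose rows we call *blocks*. A target is specified by $c\in[N]^h$, and is positive exactly on the instances $(i,c_i)$.

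Theorem 43 of [HLL00a] gives a lower bound on the expected number of mistakes for this class. In Section 5 we will need such a bound to hold with very high probability, so we prove that form.

**Lemma 5** *Let $h\ge1$ and $N\ge256$. Choose a target from $h$-$\mathrm{STONS}_N$ uniformly, and draw $hN^2$ instances independently and uniformly. Any apple tasting algorithm makes fewer than $hN/256$ mistakes with probability at most $2^{-h}$.*

**Proof:** Call a run *successful* if it has fewer than $hN/256$ mistakes. Call a block *found* if its positive instance is accepted at least once. We bound the probability of two kinds of successful run.

*Case 1 (fewer than $h/2$ blocks are found):* Every occurrence of the positive instance of an unfound block is a mistake. So there is a set of more than $h/2$ blocks whose positive instances occur fewer than $hN/256$ times in total. For a fixed target and a fixed set of this size, the number of occurrences is binomial with mean $\mu\ge hN/2$. By the Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-16h}$. A union bound over the sets shows that this case has probability at most $2^he^{-16h}$.

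*Case 2 (at least $h/2$ blocks are found):* Fix the instances and the algorithm's random choices, leaving only the target random. List the distinct accepted instances in order of first acceptance. In a successful run the list has at most
$$L=\lfloor hN/256\rfloor+h\le hN/128$$
entries. Let $J\subseteq[L]$ be the set of positions of the positive instances in the list.

The set $J$ determines the whole run. Indeed, each prediction is determined by the earlier feedback, and the feedback on an accepted instance is determined by whether its position is in $J$. So $J$ determines the $|J|$ found blocks and their positive instances. At most $N^{h-|J|}$ targets therefore produce a given $J$. This case has probability at most
$$\sum_{h/2\le m\le h}\binom Lm N^{-m}\le\sum_{h/2\le m\le h}\left(\frac{eL}{mN}\right)^m\le\sum_{m\ge h/2}\left(\frac e{64}\right)^m\le\frac{16}{15}\,4^{-h}.$$

The two probabilities sum to at most $2^{-h}$. □

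**Lemma 6** *Let $\mathcal F$ be any of the four classes, and suppose $N\le\binom{\lfloor n/h\rfloor}{k}$. There are instances $x_{i,a}$, for $(i,a)\in[h]\times[N]$, on which $\mathcal F$ realizes every function in $h$-$\mathrm{STONS}_N$.*

**Proof:** Take $h$ disjoint groups of $\lfloor n/h\rfloor$ variables. In group $i$ choose distinct $k$-element sets $E_{i,1},\dots,E_{i,N}$, and let $x_{i,a}$ be the indicator vector of $E_{i,a}$.

Given $c\in[N]^h$, put $S=\bigcup_iE_{i,c_i}$. Then $|S\cap E_{i,a}|$ equals $k$ if $a=c_i$, and lies in $\{0,\dots,k-1\}$ otherwise. This handles $\mathrm{THR}_{k,n}$. It also handles $\mathrm{MOD}_{k,n}$, with the indicator of $S$ as the coefficient vector and $s_0=k$.

For $r\in[k]$, let $S_r$ contain the $r$th smallest element of each $E_{i,c_i}$. Each $S_r$ meets $E_{i,a}$ in at most one element, and all $k$ of them meet it exactly when $a=c_i$. The parities of the sets $S_r$ handle $\mathrm{PCON}_{k,n}$, and their disjunctions handle $\mathrm{CNF}_{k,n}$. □

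**Proof of Theorem 4:** For the upper bound, by Corollary 3, it suffices to give degree-$k$ representations with at most $kn$ parameters.

- For $\mathrm{PCON}_{k,n}$, use $g_x=\prod_{r=1}^k\sum_ix_iz_{r,i}$ over $\mathbb F_2$.
- For $\mathrm{CNF}_{k,n}$, use the same polynomial over $\mathbb Q$, evaluated at the indicator vectors of the clauses.
- For $\mathrm{THR}_{k,n}$, use the $k$th elementary symmetric polynomial in $x_1z_1,\dots,x_nz_n$ over $\mathbb Q$, evaluated at the indicator vector of $S$.
- For $\mathrm{MOD}_{k,n}$, use $1-(\sum_ix_iz_i-z_0)^k$ over $\mathbb F_{k+1}$.

For the lower bound we may assume $T\le n^{2k}$, since $\mathrm{RALC}$ is nondecreasing in $T$. Put
$$h=\lceil u/n_0\rceil,\qquad N=\left\lfloor\min\left\{\sqrt{T/h},\ \left(\frac n{2kh}\right)^k\right\}\right\rfloor.$$
We have $u/n_0\le h\le u$ and $h\le2n/n_0$. The last inequality and $T\ge n$ give $N\ge256$. Also $hN^2\le T$ and
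$$N\le\left(\frac{\lfloor n/h\rfloor}k\right)^k\le\binom{\lfloor n/h\rfloor}k.$$
Use the uniform distribution on the instances of Lemma 6, and apply Lemma 5 to the first $hN^2$ trials. By (1),
$$\mathrm{RALC}(\mathcal F,T)\ge\frac{hN}{512}\ge\frac1{1024}\min\left\{\sqrt{hT},\ \frac{n^k}{(2k)^kh^{k-1}}\right\}\ge\frac{\Phi}{1024}\min\left\{\frac1{\sqrt{n_0}},\ \frac1{(2k)^k}\right\}.$$
□

## 5 Efficient apple tasting

In this section $\mathcal F=\mathrm{PCON}_{k,n}$.

### 5.1 Upper bounds

**Theorem 7** *The class $\mathcal F$ has a standard algorithm with polynomial time per trial and at most $n$ mistakes, and no standard algorithm has a smaller mistake bound. It also has an apple tasting algorithm $A$ with polynomial time per trial and $\mathrm{AL}(A,\mathcal F,T)=O(\min\{\sqrt{nT},n^k\})$.*

**Proof:** Use the familiar algorithm that accepts the affine span of the earlier positive instances. The positive instances of the target form an affine subspace or the empty set, so there are no false positives. The false negatives are affinely independent points of the hyperplane $\langle s_1,x\rangle=1$, so there are at most $n$ of them. Conversely, $\mathcal F$ contains every parity, so an adversary can force a mistake on each of the $n$ unit vectors.

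For apple tasting, apply Lemma 1(1) either to this algorithm or to SPAN(1), whichever gives the better bound. □

### 5.2 Lower bounds

An *LPN sample* with secret $s\in\mathbb F_2^\ell$ and noise rate $\eta$ is a pair $(y,\langle s,y\rangle+\xi)$. Here $y$ is uniform in $\mathbb F_2^\ell$, and $\xi$ is an independent bit that equals 1 with probability $\eta$. The *advantage* of a circuit is the absolute difference between its acceptance probabilities on two inputs: independent samples with a common uniform secret, and uniformly random pairs.

**Assumption LPN($\delta$).** Here $0<\delta<1$. At noise rate $\eta=\ell^{-\delta}$, the advantage of every polynomial-size circuit family tends to 0 as $\ell\to\infty$.

LPN was proposed as a hardness assumption in [BFKL93], and the rate $\delta=1/2$ is that of Alekhnovich's cryptosystem [Ale03].

**Theorem 8** *Assume LPN($\delta$). There is a constant $c>0$, depending only on $k$, such that every polynomial-time apple tasting algorithm $A$ satisfies*
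$$\mathrm{RAL}(A,\mathcal F,T)\ge c\,\min\{\sqrt{nT},\,n^{\delta k}\}$$
*for all sufficiently large $n$ and all $T\ge n$.*

The proof gives each instance of $h$-$\mathrm{STONS}_N$ a name in $\mathbb F_2^n$, with $h$ proportional to $n$. The name of a negative instance is built from $k$ LPN samples, and satisfies the target only if all $k$ samples are noisy. The positive instances use separate dimensions, so their names can be made without the secret. A random change of basis hides the difference between the two kinds.

The following lemma is the reduction. It needs no hardness assumption.

**Lemma 9** *Let $n\ge n_0$ and $T\ge n$, and put $\ell=\lfloor n/(2k)\rfloor-1$ and $h=\lfloor n/2^{16}\rfloor$. Let $0<\eta\le1/2$ and $\lambda\ge1$ satisfy $\lambda\eta^{-k}\ge n$. Suppose that $A$ runs in total time $\tau$ and that*
$$\mathrm{RAL}(A,\mathcal F,T)\le2^{-19}\min\{\sqrt{nT},\,\lambda\eta^{-k}\}.$$
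*Then some circuit of size polynomial in $n$, $T$ and $\tau$, reading at most $kT$ samples, has advantage at least $\frac12\,4^{-\lambda}-2^{1-h}$ against LPN with dimension $\ell$ and noise rate $\eta$.*

**Proof:** Put
$$N=\left\lfloor\min\left\{\sqrt{T/h},\ \lambda\eta^{-k}/h\right\}\right\rfloor.$$
Then $N\ge256$, $hN^2\le T$ and $hN\eta^k\le\lambda$. Since $h\ge n/2^{17}$, we also have $hN\ge2^{-10}\min\{\sqrt{nT},\lambda\eta^{-k}\}$. Hence
$$\mathrm{RAL}(A,\mathcal F,T)\le hN/512. \tag{4}$$

Write vectors in $\mathbb F_2^n$ as $(w_1,\dots,w_k,v)$, with each $w_r\in\mathbb F_2^{\ell+1}$. The part $v$ has at least $n/2\ge h$ coordinates. Let $\pi(v)$ be their sum. We define a randomized test, whose input is a list of pairs in $\mathbb F_2^\ell\times\mathbb F_2$.

1. Choose $c\in[N]^h$ uniformly.
2. For each $i$, let $\tilde x_{i,c_i}$ have $w_1=\dots=w_k=0$ and $v$ equal to the $i$th unit vector.
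3. For each $(i,a)$ with $a\ne c_i$, take $k$ unused input pairs $(y_r,b_r)$ and a fresh uniform $v$. Let $\tilde x_{i,a}$ have this $v$ and have $w_r=(y_r,\ b_r+\pi(v))$.
4. Choose a uniform invertible $n\times n$ matrix $G$ over $\mathbb F_2$. Give $(i,a)$ the name $x_{i,a}=G\tilde x_{i,a}$.
5. Run the first $hN^2$ trials of $A$ with horizon $T$. On each trial draw $(i,a)$ uniformly and present its name, with label 1 exactly when $a=c_i$. If $A$ exceeds time $\tau$, take its remaining predictions to be 0.
6. Accept if there are fewer than $hN/256$ mistakes.

The test reads $kh(N-1)\le kT$ pairs.

*Case 1 (the pairs are LPN samples with secret $s$):* Define linear forms
$$\chi_r(w_1,\dots,w_k,v)=\langle(s,1),w_r\rangle+\pi(v),$$
and let $f(x)=\prod_{r=1}^k\chi_r(G^{-1}x)$. Then $f\in\mathcal F$.

On a vector from step 2, every $\chi_r$ equals 1. On a vector from step 3, $\chi_r$ equals $\langle s,y_r\rangle+b_r$, which is the noise bit of the $r$th sample. So $f$ agrees with all the assigned labels unless some vector from step 3 has all $k$ noise bits equal to 1. Agreement therefore has probability
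$$(1-\eta^k)^{h(N-1)}\ge4^{-hN\eta^k}\ge4^{-\lambda},$$
where we used $1-t\ge4^{-t}$ for $0\le t\le1/2$.

Condition on a secret, samples and choices in steps 1–4 that give agreement. Step 5 is then the beginning of a valid run of $A$, with target $f$ and independent draws from a fixed distribution. By (4) and Markov's inequality, the test accepts with conditional probability at least $1/2$. Overall it accepts with probability at least $\frac12\,4^{-\lambda}$.

*Case 2 (the pairs are uniform):* Fix $c$. For every $G$, the names from step 3 are independent and uniform. They are therefore also independent of the $h$ names from step 2, which form a uniformly random linearly independent tuple.

Independent uniform vectors, $h$ in number, are linearly dependent with probability less than $2^{h-n}\le2^{-h}$. So, at a cost of $2^{-h}$ in total variation distance, we may replace all the names by independent uniform vectors that are independent of $c$.

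After this replacement, $A$ together with the names is a randomized apple tasting algorithm for $h$-$\mathrm{STONS}_N$. By Lemma 5, the test then accepts with probability at most $2^{-h}$. The original test thus accepts with probability at most $2^{1-h}$.

The two cases give the claimed advantage. By averaging, the test's own random choices, including those of $A$, can be fixed without reducing it. The result is a circuit of the stated size. □

**Proof of Theorem 8:** If $T>n^{2k}$ or $\delta k\le1$, the bound follows from Theorem 4. Otherwise take $\eta=\ell^{-\delta}$ and $\lambda=1$ in Lemma 9. For large $n$ we have $\eta\le1/2$ and
$$\eta^{-k}\ge(4k)^{-k}n^{\delta k}\ge n.$$
Suppose that the hypothesis of the lemma on $\mathrm{RAL}$ held for infinitely many $n$, each with some $T\in[n,n^{2k}]$. We would obtain circuits of size polynomial in $\ell$ with advantage at least $1/8-o(1)$ for infinitely many $\ell$. This contradicts LPN($\delta$). □

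**Corollary 10** *Assume LPN($\delta$), with $\delta k>1$, and let $T=\lceil n^{2\delta k-1}\rceil$. For large $n$, every polynomial-time apple tasting algorithm $A$ satisfies*
$$\frac{\mathrm{RAL}(A,\mathcal F,T)}{\mathrm{ALC}(\mathcal F,T)}=\Omega\left(n^{(\delta k-1)/(2k-1)}\right).$$

**Proof:** The numerator is $\Omega(n^{\delta k})$ by Theorem 8. The denominator is $O(n^{(1+2\delta k(k-1))/(2k-1)})$ by Theorem 4. □

The exponent tends to $\delta/2$ as $k$ grows. To compare this with the largest possible gap, let $\mathcal G$ be any class with an efficient standard algorithm making at most $M$ mistakes. Suppose $T\le4L_+^0(\mathcal G)^2$. (Beyond this point, by Lemma 1(3), the optimal bound is within a factor of 2 of its final value.) Then $\mathrm{ALC}(\mathcal G,T)\ge\sqrt T/4$, so Lemma 1(2) gives an efficient algorithm within a factor $4\sqrt{5M}\le9\sqrt M$ of optimal.

Our class has $M=n$ and $L^0_+=\Omega(n^k)$, so the horizon in Corollary 10 lies in this range for large $n$. If LPN($\delta$) holds for all $\delta<1$, the exponent $1/2$ in $9\sqrt M$ therefore cannot be lowered.

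Theorem 8 also limits efficient trade-offs in the standard model.

**Corollary 11** *Assume LPN($\delta$), with $\delta k>1$. For large $n$, every standard algorithm for $\mathcal F$ with polynomial time per trial can be forced to make either $\Omega(n)$ false negatives or $\Omega(n^{\delta k})$ false positives.*

**Proof:** Let $M_-$ and $M_+$ be its worst-case bounds, and suppose $M_-\le n$, since otherwise we are done. Take $T=\lceil n^{2\delta k-1}\rceil$. Lemma 1(1) and Theorem 8 give $M_++\sqrt{TM_-}=\Omega(n^{\delta k})$. Hence either $M_+=\Omega(n^{\delta k})$ or $M_-=\Omega(n)$. □

In contrast, Theorem 2 shows that an unrestricted algorithm with a budget of order $n^{\delta k}$ false positives needs only $O(n^{k(1-\delta)/(k-1)})$ false negatives.

### 5.3 When more time is allowed

At noise rate $\ell^{-\delta}$, guessing a noise-free set of samples [Pra62] solves LPN in time $2^{O(\ell^{1-\delta})}$. We know of no attack with a smaller exponent than $1-\delta$. The next assumption says that there is none.

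**Assumption (strong LPN).** For all $0<\delta<1$ and $0<\beta<1-\delta$, the following holds at noise rate $\ell^{-\delta}$. Every family of circuits of size at most $2^{\ell^\beta}$ that read polynomially many samples has advantage at most $2^{-\ell^\beta}$ for all large $\ell$.

**Theorem 12** *Fix $0<\gamma<1$. Let $\kappa=k-(k-1)\gamma$ and $\Psi=\min\{\sqrt{nT},\ \Phi+n^\kappa\}$. The following hold for large $n$ and all $n\le T\le n^{2k}$.*

1. *Some algorithm $A$ with running time $2^{O(n^\gamma)}$ has $\mathrm{AL}(A,\mathcal F,T)=O(\Psi\log^{k-1}n)$.*
2. *Under strong LPN, for each fixed $\varepsilon>0$, every algorithm $A$ with running time $2^{O(n^\gamma)}$ has $\mathrm{RAL}(A,\mathcal F,T)=\Omega(n^{-\varepsilon}\Psi)$.*

**Proof:** For the first statement, the bound $O(\sqrt{nT})$ comes from Theorem 7. For the other term, take
$$j=\min\{\lceil u\rceil,\ \lceil n^\gamma/\log n\rceil\}.$$
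By Theorem 2, SPAN($j$) takes time $2^{O(n^\gamma)}$ per trial. By Lemma 1(1) and (1), its conversion has mistake bound
$$O(n^k/j^{k-1})+O(\sqrt{uT})=O(\Phi+n^\kappa\log^{k-1}n).$$

For the second statement we may assume $\varepsilon<(k-1)(1-\gamma)=\kappa-1$. Put
$$\delta=1-\gamma-\varepsilon/k,\qquad\eta=\ell^{-\delta},\qquad\lambda=n^\gamma,$$
and choose $\beta$ with $\gamma<\beta<1-\delta$. Then $\delta>0$ and $\lambda\eta^{-k}=\Theta(n^{\kappa-\varepsilon})$, which exceeds $n$ for large $n$.

Suppose that $A$ met the hypothesis of Lemma 9 for infinitely many $n$, each with some $T\in[n,n^{2k}]$. The resulting circuits would read polynomially many samples. For large $n$ they would have size $2^{O(n^\gamma)}\le2^{\ell^\beta}$ and advantage at least
$$\tfrac12\,4^{-n^\gamma}-2^{1-h}>2^{-\ell^\beta}.$$
This contradicts strong LPN. Therefore
$$\mathrm{RAL}(A,\mathcal F,T)=\Omega\big(n^{-\varepsilon}\min\{\sqrt{nT},n^\kappa\}\big).$$
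Theorem 4 also gives $\mathrm{RAL}(A,\mathcal F,T)=\Omega(\Phi)$. Since $\Psi\le\Phi+\min\{\sqrt{nT},n^\kappa\}$, the statement follows. □

## 6 Conclusion

When negative examples are equations of fixed degree $k$ in $O(n)$ parameters, the optimal apple tasting bound is $O(\Phi_k)$ for $T\ge n$. Four natural classes show that this is tight for $n\le T\le n^{2k}$. For these classes, trading false negatives against false positives changes the exponent of $T$.

For conjunctions of parities, LPN($\delta$) puts this improvement out of reach of polynomial-time learners while $\sqrt{nT}\le n^{\delta k}$. In that range, Gaussian elimination with the random exploration of [HLL00a] is optimal among efficient algorithms, up to a constant factor.

Two questions remain. Our hardness proof uses a random change of basis over $\mathbb F_2$, and we do not know whether the other three classes can be learned efficiently at the optimal rate. Also, the constants in our upper and lower bounds move apart as $k$ grows, so the optimal rates for $k$ growing with $n$ are still undetermined.
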